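# Safe and Dangerous Stability Boundaries of Unloaded Inverter-Based Microgrids with Uniform R/X and Droop Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract—** The small-signal stability boundary of an unloaded droop-controlled microgrid with uniform R/X ratio, droop ratio and filter constant is determined by two-bus equivalents. This paper asks whether they also determine how stability is lost: gradually (a *safe* boundary) or abruptly (a *dangerous* one). They do not. For the nonlinear model with line dynamics, assuming that the two-bus system loses stability through one simple pair of roots, we express the cubic normal form of every network through two topology-independent functions. When the critical Laplacian eigenvalue is simple, the first Lyapunov coefficient is a convex combination of those of *three-bus* equivalents. For sufficiently slow power filters we obtain closed-form conditions for the boundary to be safe in all networks, which are necessary and sufficient apart from cases of equality. We also give parameters for which every boundary point with a simple critical eigenvalue is safe, in every network, while three or more identical inverters on a common islanded bus lose stability dangerously.

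## I. Introduction

Droop control lets grid-forming inverters share power without communication, but only within a limited range of gains. Beyond that range the inverters oscillate against each other, and the electromagnetic dynamics of the lines must be modeled to locate the limit [1].

This limit is now well understood. In [2], [3], a microgrid with uniform R/X and droop ratios was decomposed into two-bus systems, one for each eigenvalue of a generalized Laplacian matrix $C$. Stability is lost when the largest eigenvalue reaches a threshold that does not depend on the topology. In [3] it was further proposed to enlarge the certified set of gains by making the nonzero eigenvalues of $C$ as nearly equal as possible. Recent certificates cover much more general devices [4], [5]. All these results concern the linearized system.

Bautin observed that stability boundaries are of two kinds [6]. Slightly beyond a safe boundary, the state stays close to the operating point. Near a dangerous one, even on its stable side, a very small disturbance can cause an excursion of fixed size. It is therefore natural to ask whether the kind of the boundary is as independent of the network as its position, and whether equalizing the eigenvalues affects it.

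Bifurcations of particular inverter systems were studied in [7]–[10], and the repeated linear modes of identical inverters in [11]. To our knowledge, no earlier result determines the kind of the boundary over all topologies. Our tools are classical: center manifolds and normal forms [12], and rotating waves of symmetric systems [13]. Separating node dynamics from a Laplacian spectrum is the idea of the master stability function [14], and amplitude equations in a Laplacian eigenbasis appear, for example, in [15]. The contributions of this paper are as follows.

1. In Section III, for the unloaded uniform model and under a nondegeneracy condition on the two-bus system, we compute the cubic normal form of every network. Up to cases of equality, systems with at most two inverters decide whether all boundary points with a simple critical eigenvalue are safe. Systems with four inverters decide whether all boundary points of grid-tied networks are safe.
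2. In Section IV, for sufficiently slow filters, we reduce the question for all networks, islanded or grid-tied, to the signs of five explicit polynomials.
3. In Sections IV and V, we show that equalizing the eigenvalues can produce a dangerous boundary point at parameters for which no network with a simple critical eigenvalue has one. One example has a 10 Hz filter in a 60 Hz grid.

## II. Modeling Approach

### A. The nonlinear model

We use the electromagnetic model of [3] without linearizing it. The network is connected and has no loads. All lines have the same ratio $\rho=R/X>0$. All $N$ inverters have the same filter constant $\tau$ and the same ratio $k=m_i/n_i>0$ of frequency droop to voltage droop. The reactances and the gains $m_i>0$ are arbitrary.

Measure time in units of $1/\omega_0$, and put $T=\omega_0\tau$ and $u_i=V_ie^{j\theta_i}$. Then

$$
\begin{aligned}
&\dot\theta_i=\omega_i,\qquad T\dot\omega_i=-\omega_i-m_iP_i,\qquad T\dot V_i=1-V_i-n_iQ_i,\\
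&\dot I=\mathcal B(u-\mathbf 1)-(\rho+j)I,\qquad P_i+jQ_i=u_i\bar I_i .
\end{aligned}\tag{1}
$$

Here $\mathcal B$ is the Kron-reduced Laplacian with weights $1/X$. The reduction is exact because the lines are linear with uniform $\rho$. The circulating currents that it omits decay independently.

A network is either *islanded*, with $\ker\mathcal B$ spanned by $\mathbf 1$, or *grid-tied*, meaning that it contains an infinite bus at $u=1$, so that $\mathcal B\succ0$. We study the equilibrium $u=\mathbf 1$, $\omega=0$, $I=0$. In islanded networks, stability is understood modulo a common rotation of all phasors.

The generalized Laplacian $C=\operatorname{diag}(m_i)\mathcal B$ is self-adjoint and positive semidefinite for the inner product $\langle f,g\rangle=\sum_i\bar f_ig_i/m_i$. Norms and projections refer to this inner product. Products and absolute values of vectors are entrywise.

### B. The stability boundary

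Let $h(s)=s(1+Ts)$, $\gamma(s)=k(1+Ts)$ and $\sigma(s)=\rho+s$. As in [2], [3], each eigenvalue $\lambda$ of $C$ contributes to the linearization of (1) the five roots of

$$
\chi(s,\lambda)=(\lambda+h(s))(\lambda+\gamma(s))+\sigma(s)^2h(s)\gamma(s).\tag{2}
$$

We call $(T,\rho,k)$ *regular* if there is $\mu>0$ such that $\chi(\cdot,\lambda)$ is Hurwitz for $0<\lambda<\mu$, and the only imaginary roots of $\chi(\cdot,\mu)$ are a simple pair $\pm jw$, $w>0$. The number $\mu$ is the threshold $\mu_{cr}$ of [3]. Regularity is assumed in Section III and proved for the results of Sections IV and V.

A *boundary point* is a network together with gains for which $\lambda_{\max}(C)=\mu$. It is *simple* if this eigenvalue is simple. It is *safe* if the equilibrium of (1) is asymptotically stable there, and *dangerous* if the equilibrium is unstable.

## III. Decomposition Into Three-Bus Equivalents

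### A. Two topology-independent functions

From now on, $h,\gamma,\sigma$ denote the values at $s=jw$, and $h_2,\gamma_2,\sigma_2$ the values at $s=2jw$. Define

$$
b=\frac{\mu+h}{\sigma},\qquad r=\frac b\gamma,\qquad \Delta=1+2jTw-kTr^2+\frac{2bh}{\mu}.\tag{3}
$$

The equation $\chi(jw,\mu)=0$ reads $\mu r=-\sigma h-b$. Differentiating (2) and using this relation gives $\partial_s\chi(jw,\mu)=\sigma\mu\Delta/r$. Hence the root $jw$ is simple exactly when $\Delta\ne0$.

An oscillation produces mean powers and a second harmonic. The mean powers are proportional to

$$
P_*=2\operatorname{Re}(b-r\bar h),\qquad Q_*=-2\operatorname{Re}(h+r\bar b).
$$

The response to them in an eigenspace of $C$ with eigenvalue $\lambda\in[0,\mu]$ is

$$
(\epsilon_0,\Omega_0)=
\begin{cases}
\left(\dfrac{\lambda-\rho P_*-Q_*}{\lambda+k},\,0\right),&\lambda>0,\\[2mm]
(-Q_*/k,\,-P_*),&\lambda=0,
\end{cases}
\qquad q_0=-Q_*-k\epsilon_0 .\tag{4}
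$$

The case $\lambda=0$ is different because an islanded network supplies the losses of the oscillation by shifting its frequency. The second-harmonic response is the solution of

$$
\begin{aligned}
h_2\theta_2+p_2&=rh-b, &\qquad \sigma_2p_2+q_2&=\lambda(\epsilon_2-\tfrac12),\\
\gamma_2\epsilon_2+q_2&=rb+h, & p_2-\sigma_2q_2&=\lambda(\theta_2+r).
\end{aligned}\tag{5}
$$

This solution is unique since $\chi(2jw,\lambda)\neq0$. Finally, put

$$
\begin{aligned}
K_0(\lambda)={}&(2h-rb)\epsilon_0+(1+r^2)q_0+\frac{h^2-b^2}{\mu}\Omega_0\\
&-\tfrac32h+b(r-\tfrac12\bar r)-rh(r+\bar r),\\
K_2(\lambda)={}&(h+\bar h-r\bar b)\epsilon_2+2j\operatorname{Im}(b+h\bar r)\,\theta_2+(1+|r|^2)q_2\\
&+(r-\bar r)p_2-(\tfrac12+r^2)\bar h-\tfrac12r\bar b,
\end{aligned}\tag{6}
$$

$$
\Phi_0=\operatorname{Re}(K_0/\Delta),\qquad \Phi_2=\operatorname{Re}(K_2/\Delta),\qquad \Phi=\Phi_0+\Phi_2 .
$$

These functions of $\lambda$ depend only on $(T,\rho,k)$. The function $\Phi_2$ is continuous on $[0,\mu]$. For $\lambda>0$ we have $\Phi_0(\lambda)=c_1+c_2/(\lambda+k)$ with real constants $c_1,c_2$.

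**Theorem III.1.** *Let $(T,\rho,k)$ be regular. At any boundary point, let $\Pi$ be the projection onto $E=\ker(C-\mu)\subset\mathbb C^N$. There are coordinates $a\in E$ on a center manifold in which*

$$
\dot a=jwa+F(a)+O(\|a\|^4),\qquad F(a)=\frac1\Delta\,\Pi\big[a\,K_0(C)|a|^2+\bar a\,K_2(C)a^2\big].\tag{7}
$$

*In particular,*

$$
\mathcal L(a):=\operatorname{Re}\langle a,F(a)\rangle=\langle|a|^2,\Phi_0(C)|a|^2\rangle+\langle a^2,\Phi_2(C)a^2\rangle.\tag{8}
$$

*Proof.* Equation (7) is derived in Appendix A. The derivation rests on the fact that the network is linear in $u$, while every nonlinearity is local to one inverter. Equation (8) follows because $\Pi$ and $C$ are self-adjoint. ∎

The next lemma is standard, and we include a proof for completeness.

**Lemma III.2.** *A boundary point is safe if $\mathcal L(a)<0$ for all nonzero $a\in E$. It is dangerous if $F(a_*)=\kappa a_*$ for some $a_*\ne0$ and $\operatorname{Re}\kappa>0$.*

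*Proof.* In the first case $\|a\|^2$ is a strict local Lyapunov function for (7). The remaining eigenvalues are stable, so the reduction principle [12] gives asymptotic stability of (1).

In the second case, scale $a_*$ so that $\operatorname{Re}\kappa=1/2$. For $t<0$, substitute $a=e^{jwt}(-t)^{-\kappa}(a_*+z)$ and $s=\ln(-t)$. This gives $dz/ds=Lz+G(s,z)$, where $L$ is a constant real-linear map, $G(s,0)=O(e^{-s/2})$, and $D_zG=O(\|z\|+e^{-s/2})$.

Choose $\beta\in(0,1/2)$ such that $L+\beta$ has no imaginary eigenvalue. The equation for $e^{\beta s}z$ has linear part $L+\beta$. On the unit ball, its remainder and the Lipschitz constant of that remainder tend to zero as $s\to\infty$. The Lyapunov–Perron integral equation is therefore a contraction on $[s_0,\infty)$ for large $s_0$, and it has a bounded solution. The corresponding $a(t)$ is nonzero and tends to zero as $t\to-\infty$, which proves instability. ∎

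### B. Simple boundary points

Let $\mathsf S_N(\lambda)$ consist of $N$ identical inverters, each joined to a common bus by a line with $m/X=\mu$. The common bus is tied to an infinite bus by a line of reactance $X_g\in[0,\infty]$, and $\lambda=m/(X+NX_g)$. Then

$$
C\mathbf 1=\lambda\mathbf 1,\qquad C=\mu\ \text{ on }\mathbf 1^\perp .
$$

The system $\mathsf S_N(0)$ is islanded, and $\mathsf S_1(\mu)$ is the critical two-bus equivalent. After Kron reduction, $\mathsf S_2(\lambda)$ consists of two inverters and an infinite bus. We call it a *three-bus equivalent*.

**Theorem III.3.** *Let $(T,\rho,k)$ be regular. At a simple boundary point, let $e$ be a real eigenvector of $C$ for $\mu$, let $\Pi_\lambda$ be the spectral projections of $C$, and put*

$$
\ell=\sum_\lambda\frac{\|\Pi_\lambda e^2\|^2}{\|e^2\|^2}\,\Phi(\lambda).\tag{9}
$$

*The point is safe if $\ell<0$ and dangerous if $\ell>0$. Moreover, $\ell=\Phi(\lambda)$ for $\mathsf S_2(\lambda)$ with $0\le\lambda<\mu$, and $\ell=\Phi(\mu)$ for $\mathsf S_1(\mu)$.*

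*Consequently, all simple boundary points of all networks are safe if $\Phi<0$ on $[0,\mu]$. If $\Phi$ is positive somewhere, there is a dangerous simple boundary point with at most two inverters.*

*Proof.* Since $E$ is one-dimensional, $F(e)=\kappa e$. By (8), $\operatorname{Re}\kappa\,\|e\|^2=\ell\,\|e^2\|^2$, so Lemma III.2 applies. In both test systems we may take $e^2=\mathbf 1$, which is an eigenvector of $C$. The weights in (9) are nonnegative and sum to one. ∎

Up to a positive factor, $\ell$ is the first Lyapunov coefficient. The two-bus equivalent accounts only for the term $\lambda=\mu$ in (9).

### C. Repeated critical eigenvalues

When $\mu$ is repeated, the inverters can oscillate with different phases. The vectors $|a|^2$ and $a^2$ can then lie in different eigenspaces, so $\Phi_0$ and $\Phi_2$ are evaluated at different points.

**Theorem III.4.** *Let $(T,\rho,k)$ be regular.*

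*(a) All boundary points of all networks are safe if $\sup_{[0,\mu]}\Phi_0+\max_{[0,\mu]}\Phi_2<0$.*

*(b) For every $N\ge3$, the system $\mathsf S_N(\lambda)$ is dangerous if $\Phi_0(\lambda)+\Phi_2(\mu)>0$.*

*(c) Put $\Lambda=\sup\{\Phi_0(\lambda)+\Phi_2(\lambda'):0<\lambda\le\lambda'\le\mu\}$. If $\Lambda<0$, all boundary points of all grid-tied networks are safe. If $\Lambda>0$, there is a dangerous grid-tied boundary point with four inverters.*

*Proof.* Part (a) follows from (8) and Lemma III.2, because $|a|^2$ and $a^2$ have the same norm.

For (b), take the rotating wave $a_i=e^{2\pi ji/N}$. Then $|a|^2=\mathbf 1$, and both $a$ and $a^2$ are orthogonal to $\mathbf 1$. Hence $F(a)=\Delta^{-1}(K_0(\lambda)+K_2(\mu))a$, and Lemma III.2 applies.

In (c), all eigenvalues of $C$ are positive, so $\Phi_0(C)=c_1+c_2(C+k)^{-1}$. If $c_2\ge0$, then $\Lambda=\sup_{(0,\mu]}\Phi_0+\max\Phi_2$, and we argue as in (a). Suppose $c_2<0$. The inverse of the M-matrix $C+k$ has nonnegative entries, which gives the discrete Kato inequality

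$$
\langle a^2,(C+k)^{-1}a^2\rangle\le\langle|a|^2,(C+k)^{-1}|a|^2\rangle .
$$

Therefore $\mathcal L(a)\le\langle a^2,\Phi(C)a^2\rangle\le\Lambda\|a^2\|^2$, and $\Lambda<0$ implies safety.

For the converse, take $0<\lambda\le\lambda'\le\mu$ with $\Phi_0(\lambda)+\Phi_2(\lambda')>0$. Place four identical inverters at the corners of a square. Let $m/X$ equal $(\lambda'-\lambda)/4$ on the sides, $(2\mu-\lambda-\lambda')/4$ on the diagonals, and $\lambda$ on a line from each inverter to the infinite bus. Lines of weight zero are omitted. For $a=(1,j,-1,-j)$, the vectors $\mathbf 1,a^2,a,\bar a$ have eigenvalues $\lambda,\lambda',\mu,\mu$. Thus $F(a)=\Delta^{-1}(K_0(\lambda)+K_2(\lambda'))a$, and the point is dangerous. ∎

## IV. Closed-Form Classification for Slow Filters

Power filters are slow compared with the grid frequency, so we now let $T$ be large. Put

$$
\nu=\rho^2,\qquad d=1+\nu,\qquad \eta=2\rho k/d .
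$$

Table I lists five polynomials, each attached to a test system.

**Table I. Test systems and their polynomials**

| Test system | Polynomial |
|---|---|
| Two-bus system $\mathsf S_1(\mu)$ | $A_1=3(\nu-3)\eta+2\nu^2-7\nu-1$ |
| Islanded pair $\mathsf S_2(0)$ | $A_2=(9-5\nu)\eta^2+(3\nu^2+9\nu-20)\eta-12\nu$ |
| $\mathsf S_2(\lambda)$, small $\lambda>0$ | $A_2'=-(3+\nu)\eta^2+(7\nu^2-19\nu-20)\eta+4\nu(2\nu^2-2\nu-3)$ |
| Islanded group $\mathsf S_N(0)$, any $N\ge3$ | $A_3=4(3-\nu)\eta^2+(3\nu^2+18\nu-17)\eta-\nu(3-\nu)^2$ |
| $\mathsf S_N(\lambda)$, any $N\ge3$, small $\lambda>0$ | $A_3'=(7\nu-17)\eta+\nu(7\nu-9)$ |

**Theorem IV.1.** *For all $\rho,k>0$ there is $T_0(\rho,k)$, independent of the network and its size, such that for $T>T_0$ the parameters are regular and the following hold.*

*(a) If $A_1,A_2,A_2'<0$, all simple boundary points of all networks are safe.*

*(b) If $A_3,A_3'<0$, all boundary points of all networks are safe.*

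*(c) If a polynomial in Table I is positive, its test system is dangerous.*

By (c), the conditions in (a) and (b) are also necessary, apart from cases of equality. The proof uses the following expansion, which is derived in Appendix B.

**Lemma IV.2.** *For fixed $\rho,k$ and large $T$, the parameters are regular, and $w\to0$ as $T\to\infty$. Uniformly in $\xi\in[0,1]$,*

$$
\Phi_n(\mu\xi)=\frac{w^2}{2k}\big(\phi_n(\xi)+O(w)\big),\qquad n=0,2.
$$

*With $c=(\nu-2)\eta+\nu(\nu-1)$ and $D(\xi)=d\xi+\eta+\nu$, the limits are*

$$
\begin{aligned}
\phi_0(\xi)&=\frac{cd(2-\xi)}{D(\xi)}-\frac32\eta-\frac72\nu\qquad(\xi>0),\\
\phi_0(0)&=\frac{(3-\nu)\eta^2+(\nu^2+3\nu-4)\eta-2\nu}{\eta+\nu}-\frac32(\eta+\nu),\\
\phi_2(\xi)&=\frac32\eta+\frac72\nu-\frac{d^2}4-(1-\xi)H(\xi),
\end{aligned}\tag{10}
$$

*where*

$$
H(\xi)=\eta\,\frac{3(4-\xi)+\nu(4-3\xi)}{(4-\xi)^2}+\frac{3-\xi}4+\nu\,\frac{12-\xi+\xi^2}{2(4-\xi)}-\nu^2\,\frac{16-16\xi+\xi^2+\xi^3}{4(4-\xi)^2}.\tag{11}
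$$

*Proof of Theorem IV.1.* Write $\phi=\phi_0+\phi_2$ and $U=\phi_0(0^+)+\phi_2(1)$. Substitution in (10) gives

$$
\begin{gathered}
\phi(1)=\frac{dA_1}{4D(1)},\qquad \phi(0)=\frac{A_2}{4D(0)},\qquad \phi(0^+)=U-H(0)=\frac{A_2'}{4D(0)},\\
\phi_0(0)+\phi_2(1)=\frac{A_3}{4D(0)},\qquad U=\frac{dA_3'}{4D(0)} .
\end{gathered}\tag{12}
$$

Part (c) follows from Theorems III.3 and III.4(b). For the other parts, a termwise bound in (11) gives

$$
H(\xi)\ge\tfrac12+\tfrac32\nu-\tfrac14\nu^2>0\qquad\text{for }\nu\le4 .
$$

*Part (b).* The inequality $A_3'<0$ forces $\nu<17/7$. Hence $A_1<0$, and $H>0$ gives $\max\phi_2=\phi_2(1)$. Since $\phi_0$ is monotone on $(0,1]$, its supremum is one of $\phi_0(0)$, $\phi_0(0^+)$ and $\phi_0(1)$. By (12), $\sup\phi_0+\max\phi_2<0$, so Theorem III.4(a) applies for large $T$.

*Part (a).* By Theorem III.3 and (12), it suffices to prove $\phi<0$ on $(0,1)$. The inequality $A_1<0$ forces $\nu<4$, so $H>0$. The function $D(\xi)(\phi_0(\xi)+\phi_2(1))$ is affine on $(0,1]$, whence

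$$
D(\xi)\phi(\xi)=\xi D(1)\phi(1)+(1-\xi)\big[D(0)U-D(\xi)H(\xi)\big].
$$

As $D$ is positive and increasing, it is enough to show $H(\xi)>U$. This is clear if $U\le0$. Otherwise $c>0$, and so $1<\nu<4$.

Suppose first that $\eta\le9$. From (11),

$$
\frac{H(\xi)-H(0)}{\xi}=\eta\,\frac{3(4-\xi)-\nu(4+\xi)}{4(4-\xi)^2}-\frac14+\nu\,\frac{2+\xi}{2(4-\xi)}+\nu^2\frac{8-\xi^2}{4(4-\xi)^2}.
$$

The first term is at least $\min\{0,(9-5\nu)/4\}$. The others sum to at least $(\nu-1)/4+\nu^2/8$, which is positive. Since

$$
\frac{9-5\nu}4+\frac{\nu-1}4+\frac{\nu^2}8=\frac{(\nu-4)^2}8\ge0,
$$

we obtain $H(\xi)\ge H(0)$. Finally, $H(0)>U$ because $A_2'<0$.

Now suppose that $\eta>9$. The function $H$ increases with $\eta$, so the bound $H(\xi)\ge H(0)$ at $\eta=9$ gives $4H(\xi)\ge30+15\nu-\nu^2$. On the other hand,

$$
4U=d\Big(7\nu-9-\frac{8\eta}{\eta+\nu}\Big)\le d(7\nu-14).
$$

Thus $4(H-U)\ge44+22\nu-8\nu^2>0$. ∎

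For $\rho=1$ we have $\eta=k$, the polynomials $A_1,A_2',A_3'$ are negative, and

$$
A_2=4(k+1)(k-3),\qquad A_3=4(k+1)(2k-1).
$$

Together with (12) and Theorem III.3, this gives the following classification.

**Corollary IV.3.** *Let $R/X=1$, fix $k$, and let $T$ be sufficiently large. The two-bus equivalent is safe. In addition:*

- *If $k<1/2$, all boundary points of all networks are safe.*
- *If $1/2<k<3$, all simple boundary points of all networks are safe, but $\mathsf S_N(0)$ is dangerous for every $N\ge3$.*
- *If $k>3$, the system $\mathsf S_N(0)$ is dangerous for every $N\ge2$.*

All nonzero eigenvalues of $\mathsf S_N(0)$ are equal, so this system attains the equalization sought in [3]. In the middle range of $k$, a repeated critical eigenvalue is the only way to obtain a dangerous boundary point.

## V. Numerical Examples

Theorem IV.1 does not quantify $T_0$. We therefore verify the effect of equalization directly at a practical filter constant. We take $T=6$, which is a 10 Hz filter in a 60 Hz grid. The values of $\rho$ and $k$ lie in the ranges considered in [3] and are chosen to make all quantities rational.

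**Proposition V.1.** *The parameters $(T,\rho,k)=(6,14/9,3)$ are regular, with $\mu=20/9$ and $w=1/3$. All simple boundary points of all networks are safe, and $\mathsf S_N(0)$ is dangerous for every $N\ge3$.*

*Proof.* With $\alpha=Tw^2$, the conditions (16) of Appendix B for an imaginary root become

$$
1026\lambda=4359\alpha-554-162\alpha^2,\qquad \lambda\Big(1+\frac{\lambda-\alpha}3\Big)=\frac{\alpha(596-279\alpha)}{81}.
$$

For $0<\lambda\le20/9$, the first equation forces $\alpha\le2/3$ or $\alpha>26$. If $\alpha>26$, the left side of the second equation exceeds $-\alpha$ and the right side does not. If $\alpha\le2/3$, the first equation gives $\lambda\le10\alpha/3$, and the second then gives $489\alpha\ge326$. Hence the only solution is $\alpha=2/3$, $\lambda=20/9$. At this solution,

$$
h=\frac{-2+j}3,\quad b=1,\quad r=\frac{1-2j}{15},\quad \Delta=\frac{32+231j}{50},\quad P_*=\frac{98}{45},\quad Q_*=\frac65 .
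$$

Since $\chi(\cdot,\lambda)$ is Hurwitz for small $\lambda>0$ (Appendix B) and $\Delta\ne0$, the parameters are regular.

Put $\Gamma_n=32\operatorname{Re}K_n+231\operatorname{Im}K_n=1087.7\,\Phi_n$. Equations (4) and (6) give

$$
\Gamma_0(0)=-\frac{29941}{450},\qquad \Gamma_0(\lambda)=\frac{288}5\cdot\frac{\lambda-1858/405}{\lambda+3}-\frac{74257}{450}\quad(\lambda>0).
$$

Thus $-67<\Gamma_0(0)<-66$, and $\Gamma_0(\lambda)\le\Gamma_0(\mu)<-191$ for $0<\lambda\le\mu$. Solving (5) gives

$$
K_2(\mu\xi)=\frac{177535-374375j+(616798+1047834j)\xi-(129360+288680j)\xi^2}{270\,[\,592-4959j+(30+1140j)\xi+200\xi^2\,]}.
$$

With coefficients rounded to the digits shown,

$$
\Gamma_2(\mu\xi)=\frac{796.1+2342.3\xi-1025.2\xi^2+273.2\xi^3-52.5\xi^4}{24.942-11.271\xi+1.537\xi^2+0.012\xi^3+0.040\xi^4}.
$$

On $[0,1]$ the numerator is positive and increasing, and the denominator is positive and decreasing, with margins far above the rounding error. So $\Gamma_2$ is increasing, with $\Gamma_2(0)<33$ and $152<\Gamma_2(\mu)<154$.

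It follows that $\Gamma_0+\Gamma_2<-33$ on $[0,\mu]$, whereas $\Gamma_0(0)+\Gamma_2(\mu)>85$. Theorems III.3 and III.4(b) complete the proof. ∎

Table II compares this example with two cases at the value $T=10$ used in [3]. Its entries are rounded evaluations of (3)–(6) and are not used in any proof. A positive coefficient indicates a dangerous point.

**Table II. Cubic coefficients of three test systems**

| $(T,\rho,k)$ | $\mu$ | Two-bus: $\Phi(\mu)$ | Islanded pair: $\Phi(0)$ | Rotating wave: $\Phi_0(0)+\Phi_2(\mu)$ |
|---|---|---|---|---|
| $(6,\,14/9,\,3)$ | 2.222 | −0.04 | −0.03 | +0.08 |
| $(10,\,1,\,2)$ | 1.398 | −0.03 | −0.02 | +0.05 |
| $(10,\,1.3,\,0.3)$ | 0.826 | −0.06 | −0.23 | −0.10 |

The signs in the second row agree with Corollary IV.3. The third row is the worst case identified in [3] and reproduces its threshold 0.826. All three coefficients are negative there. The dangerous points in the first two rows lie on the true stability boundary, outside the conservative region that [3] certifies with that threshold.

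## VI. Conclusion

For unloaded microgrids with uniform ratios, two-bus equivalents locate the stability boundary but do not determine whether it is safe. At simple boundary points, three-bus equivalents determine the first Lyapunov coefficient. At repeated eigenvalues, rotating waves can make the boundary dangerous even when all simple points are safe. A test on two parallel inverters can therefore show a gradual loss of stability where three identical ones lose it abruptly.

The results are local, and the model contains no loads, inner loops or current limits. Cases in which a coefficient vanishes are not decided. For islanded networks with a repeated eigenvalue and arbitrary $T$, Theorem III.4(a) is in general only a sufficient condition. By part (b), it is sharp whenever $\Phi_2$ is largest at $\mu$.

## Appendix A. Derivation of the Normal Form

*Reduction.* The polynomial $\chi(\cdot,0)$ has one zero root, which corresponds to rotation, and four stable roots. After rotation is factored out, the only critical eigenvalues of (1) are $\pm jw$, and they are semisimple. The center manifold and normal form theorems [12] give the first equation in (7), with $F$ quadratic in $a$ and linear in $\bar a$. It remains to compute $F$.

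Call a monomial of degree $l$ in $a$ and $l'$ in $\bar a$ a term of *harmonic* $l-l'$. To leading order, the time derivative $\partial$ multiplies it by $j(l-l')w$.

In an islanded network, use a frame in which $\langle\mathbf 1,\theta\rangle=0$. Its angular speed $\Omega(a)$ has no linear part, because $E\perp\mathbf 1$. Since $w\ne0$, a further rotation by an angle quadratic in $(a,\bar a)$ removes harmonics $\pm2$ from the quadratic part of $\Omega$. In a grid-tied network, set $\Omega=0$.

In this frame write $V=1+\epsilon$, $u=1+x+jy$ and $m_iI_i=p_i-jq_i$. Then (1) becomes the real system

$$
\begin{aligned}
h(\partial)\theta+(1+T\partial)\Omega\mathbf 1+p+xp-yq&=0, &\quad \sigma(\partial)p+(1+\Omega)q&=Cx,\\
\gamma(\partial)\epsilon+q+xq+yp&=0, & (1+\Omega)p-\sigma(\partial)q&=Cy,
\end{aligned}\tag{13}
$$

where, up to quartic terms,

$$
x=\epsilon-\tfrac12\theta^2-\tfrac12\epsilon\theta^2,\qquad y=\theta+\epsilon\theta-\tfrac16\theta^3 .
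$$

*Degree one.* By (3), the critical mode is

$$
(\theta,\epsilon,x,y,p,q)=(1,r,r,1,-h,-b)\,a+\text{c.c.}
$$

*Degree two.* Subscripts 0 and 2 now denote the vectors of quadratic terms of these harmonics. We have

$$
x_0=\epsilon_0-|a|^2,\quad y_0=\theta_0+(r+\bar r)|a|^2,\quad x_2=\epsilon_2-\tfrac12a^2,\quad y_2=\theta_2+ra^2.\tag{14}
$$

The products $xp-yq$ and $xq+yp$ contribute $P_*|a|^2$ and $Q_*|a|^2$ to harmonic 0. They contribute $(b-rh)a^2$ and $-(rb+h)a^2$ to harmonic 2.

On an eigenspace of $C$, harmonic 2 of (13) is therefore the system (5) multiplied by $\Pi_\lambda a^2$. Harmonic 0 reads

$$
\begin{aligned}
\Omega_0\mathbf 1+p_0&=-P_*|a|^2, &\qquad \rho p_0+q_0&=Cx_0,\\
k\epsilon_0+q_0&=-Q_*|a|^2, & p_0-\rho q_0&=Cy_0 .
\end{aligned}
$$

For $\lambda>0$, the term with $\Omega_0$ vanishes after projection, and the last equation only determines $\theta_0$. For $\lambda=0$, the two equations on the right give $p_0=q_0=0$. In both cases the solution is (4) multiplied by $\Pi_\lambda|a|^2$.

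*Degree three.* Let the subscript 3 denote cubic terms of harmonic 1. Then $x_3=\epsilon_3+\tilde x$ and $y_3=\theta_3+\tilde y$, where

$$
\begin{aligned}
\tilde x&=-a\theta_0-\bar a\theta_2-(r+\tfrac12\bar r)a|a|^2,\\
\tilde y&=a(\epsilon_0+r\theta_0)+\bar a(\epsilon_2+\bar r\theta_2)-\tfrac12a|a|^2 .
\end{aligned}
$$

For any polynomial $f$ we have $f(\partial)a=f(jw)a+f'(jw)F+O(\|a\|^4)$. Hence (13) gives

$$
\begin{aligned}
hy_3+p_3&=-(1+2jTw)F+h\tilde y-[xp-yq]_3-(1+jTw)\Omega_3\mathbf 1,\\
\gamma x_3+q_3&=-kTrF+\gamma\tilde x-[xq+yp]_3,\\
\sigma p_3+q_3-Cx_3&=hF+b\,\Omega_0a,\\
p_3-\sigma q_3-Cy_3&=-bF+h\,\Omega_0a .
\end{aligned}
$$

Apply $\Pi$, which replaces $C$ by $\mu$ and removes $\Omega_3\mathbf 1$. Add the four equations with multipliers $1,\,-r,\,-b/\mu,\,h/\mu$. The left sides cancel, because $\sigma b=\mu+h$ and $\mu r=-\sigma h-b$. What remains is

$$
\Delta F=\Pi\Big\{h\tilde y-b\tilde x+[x(rq-p)+y(q+rp)]_3+\frac{h^2-b^2}\mu\,\Omega_0a\Big\}.\tag{15}
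$$

The square bracket equals

$$
\begin{aligned}
&a\big[(h-rb)x_0-(b+rh)y_0+(1+r^2)q_0\big]\\
&\quad+\bar a\big[(\bar h-r\bar b)x_2-(\bar b+r\bar h)y_2+(1+|r|^2)q_2+(r-\bar r)p_2\big].
\end{aligned}
$$

Insert (14) into (15). The terms in $\theta_0$ cancel, and the others collect into $aK_0(C)|a|^2+\bar aK_2(C)a^2$. This proves (7). ∎

## Appendix B. The Slow-Filter Limit

*Regularity.* For any $T$, the polynomial $\chi(\cdot,\lambda)$ is Hurwitz for small $\lambda>0$, since the zero root of $\chi(\cdot,0)$ moves to $-\lambda/d+O(\lambda^2)$. Also $\chi(0,\lambda)\ne0$ for $\lambda>0$. Stability can thus be lost only at a root $jw$ with $w>0$.

With $\alpha=Tw^2>0$ and $\delta=1/T$, the imaginary and real parts of $\chi(jw,\lambda)=0$ are

$$
\begin{aligned}
\lambda(1+\delta/k)&=\alpha[1+(\rho+\delta)^2]-\delta[1+(\rho-\alpha)^2],\\
(\lambda-\alpha)(1+\lambda/k)&=\alpha[1+2(\rho-\alpha)(\rho+\delta)].
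\end{aligned}\tag{16}
$$

At $\delta=0$, the solutions $(\alpha,\lambda)$ are $(0,0)$ and $(\alpha_\infty,d\alpha_\infty)$, where $\alpha_\infty=k/(\eta+\nu)$. The second is nondegenerate, so it continues uniquely and smoothly to small $\delta$.

For small $\delta>0$ there is no other positive solution with $\lambda\le2d\alpha_\infty$. Indeed, the second equation bounds $\alpha$, so a sequence of other solutions with $\delta\to0$ would tend to $(0,0)$. Along it, the second equation gives $\lambda/\alpha\to2d$, while the first gives $\limsup\lambda/\alpha\le d$.

Hence $w\to0$, $\alpha=\alpha_\infty+O(w^2)$ and $\mu=d\alpha+O(w^2)$. The formula for $\Delta$ below shows that the root is simple, so the parameters are regular.

*The critical mode.* Put $\zeta=jw/k$ and $\beta=\eta(1-\nu)/(2\rho)$. From here on, $h,h_2,b,p_n,q_n,P_*,Q_*,K_n$ and $\Delta$ are divided by $\alpha$, and terms $O(w^2)$ are omitted. From (3),

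$$
h=-1+(\eta+\nu)\zeta,\qquad b=\rho+(\beta+\rho)\zeta,\qquad r=-\rho\zeta,\qquad jw\Delta=-2(1-\nu\zeta).
$$

If $K=K^0+K^1\zeta$ with real $K^0,K^1$, it follows that

$$
\operatorname{Re}(K/\Delta)=\frac{w^2}{2k}(K^1+\nu K^0)+O(w^3).\tag{17}
$$

*Harmonic 0.* We have $P_*=2\rho$ and $Q_*=2$, and (6) becomes

$$
\begin{aligned}
K_0={}&[-2+(2\eta+3\nu)\zeta]\epsilon_0+q_0+\tfrac32-(\tfrac32\eta+3\nu)\zeta\\
&+\frac{\Omega_0}d\big[1-\nu-((3-\nu)\eta+4\nu)\zeta\big].
\end{aligned}
$$

By (17),

$$
\phi_0=(2\eta+\nu)\epsilon_0+\nu q_0-\tfrac32(\eta+\nu)-\frac{\Omega_0}d\big[(3-\nu)\eta+\nu(3+\nu)\big].
$$

In (4), $q_0=-2-(\eta+\nu)\epsilon_0$. For $\xi>0$ we have $\epsilon_0=d(\xi-2)/D(\xi)$ and $\Omega_0=0$. For $\xi=0$ we have $\epsilon_0=-2/(\eta+\nu)$ and $\Omega_0=-d\eta/(\eta+\nu)$. This gives the first two lines of (10).

*Harmonic 2.* With $x_2=\epsilon_2-\frac12$ and $y_2=\theta_2-\rho\zeta$, the system (5) becomes

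$$
\begin{aligned}
&p_2=\xi[(\rho+2\beta\zeta)x_2+(1-2\eta\zeta)y_2], &\quad &[-4+2(\eta+\nu)\zeta]\theta_2+p_2=-\rho-\beta\zeta,\\
&q_2=\xi[(1-2\eta\zeta)x_2-(\rho+2\beta\zeta)y_2], & &\epsilon_2=\tfrac12\zeta(1+q_2).
\end{aligned}
$$

Let superscripts denote coefficients of powers of $\zeta$, and put $\psi=\dfrac{2-\xi}{2(4-\xi)}$. At order zero,

$$
\epsilon^0=0,\qquad \theta^0=\rho\psi,\qquad p^0=-\frac{\rho\xi}{4-\xi},\qquad q^0=-\xi(\tfrac12+\nu\psi).
$$

At order one,

$$
\begin{aligned}
\epsilon^1&=\tfrac12\psi(4-d\xi),\\
(4-\xi)\theta^1&=(1-\xi)(\beta+2\eta\rho\psi)+\rho(2\nu\psi+\xi\epsilon^1-\xi),\\
q^1&=\xi(\epsilon^1+\eta+\nu-\rho\theta^1-2\beta\rho\psi).
\end{aligned}
$$

Equation (6) gives

$$
K_2^0=q^0+\tfrac12,\qquad K_2^1=-2\epsilon^1+2\beta\theta^0+q^1-2\rho p^0+\tfrac12\eta+\nu .
$$

By (17),

$$
\phi_2=(2\nu-2+\xi)\epsilon^1+(1-\xi)(1-\nu)\eta\psi+(\xi+\tfrac12)(\eta+\nu)+\frac{2\nu\xi}{4-\xi}-\xi\rho\theta^1 .
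$$

Inserting $\psi$, $\epsilon^1$ and $\theta^1$ gives the last line of (10), with $H$ as in (11). All remainders are uniform in $\xi$, because the only $\xi$-dependent denominators in the limiting systems are $4-\xi\ge3$ and $D(\xi)\ge\eta+\nu$. This proves Lemma IV.2. ∎
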